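\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\alg}{\textsc{BlockNN}}
\newcommand{\expt}{\textsc{Exp3}}

\title{A Characterisation of Learnability for\\ Adversarial Contextual Bandits in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
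We determine exactly when an adversarial contextual bandit in a separable metric space admits sublinear regret with respect to every measurable policy. For an oblivious adversary this question was left open by Blanchard, Hanneke and Jaillet. The answer can be phrased in terms of the held-out margins of ``A hierarchical nearest neighbour approach to contextual bandits''. Learning is possible if and only if, once the trials whose context was seen very recently are discarded, every policy has margins that are visited arbitrarily rarely. Whenever this holds, a fast nearest neighbour algorithm succeeds. Against an adaptive adversary, recency must be replaced by the number of visits. We also show that adaptive, oblivious and memoryless adversaries give three different classes of learnable processes, and that no criterion of the above form describes the third.
\end{abstract}

\section{Introduction}

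This paper is about contextual bandits whose contexts lie in a metric space and whose losses are adversarial. On trial $t$ we see a context $x_t$, select one of $K$ actions, and learn the loss of that action only. In the long run we would like to do as well as every \emph{policy}, meaning every measurable map from contexts to actions.

With stochastic losses the problem is classical (see e.g.\ \cite{Sli}, \cite{PR}). For adversarial losses Pasteris, Hicks and Mavroudis \cite{NN} gave a nearest neighbour algorithm with a regret bound for each policy. In \cite{HNN} they improved it so that any set of contexts, called a \emph{margin}, can be held out of the complexity term. Their bound is sublinear when a rarely visited margin leaves the policy geometrically simple. It does not say whether learning requires such a margin, or what else could take its place.

The theory of universal learning \cite{Han} makes this a precise question: for which random sequences of contexts is there an algorithm with sublinear regret against every policy? The answer is known under full information \cite{Bla}, \cite{BJ} and for bandits with stationary losses \cite{BHJ1}. Blanchard, Hanneke and Jaillet \cite{BHJ2} discovered that adversarial losses are strictly harder. For an \emph{oblivious} adversary, which does not see our actions, they gave necessary conditions and a sufficient condition, and left the exact answer open. They also left it open for a \emph{prescient} adversary, which knows the future contexts as well, and for a \emph{memoryless} adversary, which sees only the time and the current context.

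We settle the oblivious and prescient cases, in every separable metric space and for every finite $K\geq2$ (Theorem \ref{main}). The two have the same answer: margins are necessary and sufficient, provided that we do not charge for trials whose context was seen very recently. Against an \emph{adaptive} adversary, which sees our actions, the same is true with ``very recently'' replaced by ``very often'' (Theorem \ref{adapt}). We then show that the adaptive, oblivious and memoryless classes are all different (Theorem \ref{line}). We do not characterise the memoryless class, but we prove that no criterion of this form can do so. Our results are asymptotic and do not improve the finite-time bound of \cite{HNN}.

The main step is the lower bound for an oblivious adversary. Such an adversary cannot stop us from profiting by what we have found and spending the profit on further exploration. It can therefore attack only rarely, and it must choose when to do so without knowing which contexts are coming. We first show that any consistent algorithm can be \emph{locked} into taking almost no risk, whatever losses come before or after the lock. We then show that a bounded number of triggered attacks, together with sparse random ones, catches the process at a bad time while leaving the algorithm too little profit to explore with.

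We owe several ideas to \cite{BHJ2}. These are the hard instances with one safe and one uncertain action on repeated passes through the same contexts, the readmission of duplicates at a slow rate, and the use of short periods in which duplicates share one randomly drawn strategy. Our algorithm is a simplified nearest neighbour relative of theirs. The notion that we call tameness, and the random labelling of a partition, come from \cite{Han}. Approximation by finite nearest neighbour rules appears in \cite{HKSW}, and our locks are modelled on the locking sequences of \cite{BB}. A gap between oblivious and adaptive adversaries is also known for switching regret \cite{MZ}, \cite{QW}.

For the adaptive adversary, \cite{BHJ2} states an exact characterisation in terms of readmitting duplicates, so we do not claim the form of Theorem \ref{adapt} as new. However, the way in which duplicates are readmitted matters. As we understand them, the conditions of \cite{BHJ2} do this according to elapsed time. Theorem \ref{line} shows that, for the regret defined in Section \ref{prob}, elapsed time is the wrong measure against an adaptive adversary. We therefore prove both directions of both characterisations, and none of our proofs uses a result of \cite{BHJ2}.

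\section{The Issue with Repeated Contexts}

We begin with an informal example, on which nothing later depends. Take a stretch of $T$ trials that shows $T/n$ new contexts $n$ times each, where $n$ is a large constant. Action $1$ always costs $1/4$. Action $2$ costs $0$ or $1$ according to a fair coin tossed once for each context. The policy that knows the coins saves about $T/8$. Geometry is no help in finding it, so each context must be tested separately, and a test costs an extra $1/4$ on average. Suppose that we must also never fall more than $\delta T$ behind action $1$. If such stretches recur for ever then sublinear regret forces $\delta$ to tend to zero while $n$ stays fixed.

If the $n$ copies of each context are consecutive then, on average, each test is repaid at once, and we can go on to test every context. If instead the contexts arrive in $n$ passes then nothing is repaid until the next pass. We can afford $\mathcal{O}(\delta T)$ tests in the first pass, and each pass multiplies our funds by at most a constant. Hence we test only $2^{\mathcal{O}(n)}\delta T$ contexts and miss almost all of the saving. Finally, an adversary that sees our actions can withdraw the advantage of a context as soon as we have tested it, and then neither order helps us.

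The two orders have the same contexts, distances and multiplicities, so the bound of \cite{HNN} cannot tell them apart. A characterisation of learnability has to.

\section{Problem Description}\label{prob}

Fix a separable metric space $(\X,\Delta)$ and a number $K\geq2$ of \emph{actions}. All sets and functions are taken to be measurable, with $\X$ carrying its Borel sets. We write $[n]:=\{1,\ldots,n\}$, and intervals of trials contain only integers. A \emph{context process} is any random sequence $\bx=(x_1,x_2,\ldots)$ in $\X$. \emph{Nature} and \emph{Learner} play for infinitely many \emph{trials}, where trial $t$ has three steps:
\begin{enumerate}
\item Nature fixes a hidden loss vector $\bl_t\in[0,1]^K$, and Learner is shown $x_t$.
\item Learner selects $a_t\in[K]$, as a function of what it has seen and of a private random seed.
\item Learner is shown $\ell_{t,a_t}$.
\end{enumerate}

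Let $\xi_1,\xi_2,\ldots$ be independent uniform random variables, independent of $\bx$. Let $\Xi$ be an arbitrary random element, which may contain the whole of $\bx$. Learner's seed is independent of all of these taken together. A Nature is given by functions $f_t$, and is called:
\begin{itemize}
\item \emph{memoryless} if $\bl_t=f_t(x_t,\xi_t)$;
\item \emph{oblivious} if $\bl_t=f_t(x_1,\ldots,x_t,\xi_t)$;
\item \emph{prescient} if $\bl_t=f_t(\Xi)$;
\item \emph{adaptive} if $\bl_t=f_t(x_1,\ldots,x_t,(a_s,\ell_{s,a_s})_{s<t},\xi_t)$;
\item \emph{unrestricted} if $\bl_t=f_t(\Xi,a_1,\ldots,a_{t-1})$.
\end{itemize}
The first four follow \cite{BHJ2}, where adaptive is called ``online''. The Nature of \cite{HNN}, which fixes all the contexts and then the loss distributions, is prescient.

A \emph{policy} is a function $y:\X\to[K]$, and the \emph{regret} with respect to it is:
\[
R_T(y):=\sum_{t\in[T]}\left(\ell_{t,a_t}-\ell_{t,y(x_t)}\right)
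\]
Learner is \emph{consistent} against a Nature if, for every policy $y$, we have $\limsup_T R_T(y)/T\leq0$ almost surely. The process $\bx$ is \emph{learnable} against a type of Nature if some Learner is consistent against every Nature of that type. This Learner may depend on the law of $\bx$.

\section{The Algorithm}\label{algsec}

Our algorithm \alg\ has one parameter: a \emph{schedule}, which is a non-decreasing function $m:\mathbb{N}\to[1,\infty)$ that tends to infinity. As a subroutine it uses the anytime version of \expt\ \cite{ACFS}. On any fixed loss sequence, and for any $u$, the expected regret of \expt\ over its first $u$ steps with respect to any action is at most $\kappa\sqrt{u}$, where $\kappa:=2\sqrt{K\ln K}$ \cite[Theorem 3.1]{BC}.

For $k\geq0$ we define the \emph{window} $W_k:=(2^k,2^{k+1}]$. A \emph{rule} $e$ is a finite set of trials, each labelled by an action. Its value $e(x)$ is the label of the member $s$ that minimises $\Delta(x,x_s)$. Ties go to the earliest trial, and the empty rule has value $1$. Within $W_k$ we use the following objects.
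\begin{itemize}
\item $n$ is the largest power of two that is at most $\min\{k+1,\sqrt{m(2^k)}\}$. Note that $n\to\infty$ as $k\to\infty$.
\item The window is cut into $n$ consecutive \emph{periods} of length $P:=2^k/n$.
\item In each period, the trials that share a context are grouped, in order, into \emph{blocks} of $n$ trials. The last block of each context may be shorter. Every block has its own copy of \expt.
\item A \emph{strategy} is a pair $(e,j)$, where $j\in[n]$ and $e$ is a rule whose members are among the first $\lfloor\log_{K+1}n\rfloor$ trials of the game. The set $\Sigma$ of strategies has at most $n^2$ elements.
\end{itemize}
The first action is arbitrary. Trial $t\in W_k$ is played as follows:
\begin{enumerate}
\item If $t$ starts the window then $w(\sigma)\leftarrow1$ for all $\sigma\in\Sigma$.
\item If $t$ starts a period then, for all $\sigma\in\Sigma$:
\[
\hat L(\sigma)\leftarrow0\qquad;\qquad q(\sigma)\leftarrow\frac{w(\sigma)}{\sum_{\sigma'}w(\sigma')}\qquad;\qquad\pi(\sigma)\leftarrow\Big(1-\frac1n\Big)q(\sigma)+\frac{1}{n|\Sigma|}
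\]
\item If $t$ starts a block then draw a strategy for that block from $\pi$.
\item Let $\sigma=(e,j)$ be the strategy of the block of $t$. If $t$ is among the first $j$ trials of the block then $a_t\leftarrow e(x_t)$. Otherwise the block's copy of \expt\ selects $a_t$ and is given the loss.
\item $\hat L(\sigma)\leftarrow\hat L(\sigma)+\ell_{t,a_t}/\pi(\sigma)$.
\item If $t$ ends a period then $w(\sigma')\leftarrow w(\sigma')\exp(-\min\{1,\hat L(\sigma')/P\}/\sqrt n)$ for all $\sigma'\in\Sigma$.
\end{enumerate}

Apart from one dictionary lookup to find its block, trial $t$ needs $\mathcal{O}(K+\ln(t)^2)$ operations and $\mathcal{O}(\ln\ln t)$ distance evaluations. This holds whatever the dimension of the space.

\section{Performance}

The \emph{density} of a set $\mathcal{S}$ of trials is $\dens\mathcal{S}:=\limsup_T|\mathcal{S}\cap[T]|/T$. Given a set $\F$ of trials that is determined by $\bx$, and a set $A\subseteq\X$, we define:
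\[
\mu_\F(A):=\E\big[\dens\{t\in\F\mid x_t\in A\}\big]
\]
We call $\F$ \emph{tame} if $\mu_\F(A_i)\to0$ whenever $A_1\supseteq A_2\supseteq\cdots$ have empty intersection. For instance, if the contexts are i.i.d.\ then the set of all trials is tame.

A set $\M\subseteq\X$ is a \emph{margin} for a policy $y$ if there is some $\gamma>0$ such that:
\begin{itemize}
\item all $x,x'\notin\M$ with $y(x)\neq y(x')$ have $\Delta(x,x')>\gamma$;
\item $\X\setminus\M$ is a finite union of sets of diameter at most $\gamma$.
\end{itemize}
This is the qualitative form of the margin of \cite{HNN}: holding it out leaves a policy of finite complexity. We say that $\F$ has \emph{light margins} if every policy has margins $\M$ with $\mu_\F(\M)$ arbitrarily small.

We need two measures of how familiar a context is. Let $t^-$ be the last trial before $t$ whose context is $x_t$, or $0$ if there is none. The \emph{recency} and the \emph{count} of trial $t$ are:
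\[
r_t:=\frac{t}{t-t^-}\qquad;\qquad c_t:=|\{s\in[t]\mid x_s=x_t\}|
\]
Our main result is the following.

\begin{theorem}\label{main}
For any context process $\bx$ the following are equivalent:
\begin{enumerate}[(a)]
\item $\bx$ is learnable against oblivious Natures.
\item $\bx$ is learnable against prescient Natures.
\item For some schedule $m$ the set $\{t\mid r_t\leq m(t)\}$ is tame.
\item For some schedule $m$ the set $\{t\mid r_t\leq m(t)\}$ has light margins.
\end{enumerate}
Given any schedule as in (c) or (d), \alg\ is consistent against every prescient Nature.
\end{theorem}

When Nature sees the actions, the count takes the place of the recency.

\begin{theorem}\label{adapt}
For any context process $\bx$ the following are equivalent:
\begin{enumerate}[(a)]
\item $\bx$ is learnable against adaptive Natures.
\item $\bx$ is learnable against unrestricted Natures.
\item For some schedule $m$ the set $\{t\mid c_t\leq m(t)\}$ is tame.
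\item For some schedule $m$ the set $\{t\mid c_t\leq m(t)\}$ has light margins.
\end{enumerate}
\end{theorem}

The condition $r_t\leq m(t)$ says that $x_t$ has not appeared fewer than $t/m(t)$ trials ago. So Theorem \ref{main} lets us ignore a repeat that comes after a vanishing fraction of the elapsed time, and all other trials must be dealt with by a margin. The fraction may vanish as slowly as we like, and its rate is all that \alg\ needs to know about the process. Some knowledge is unavoidable, since in general no single Learner handles all learnable processes \cite{BHJ2}. Both theorems also show that foreknowledge of the contexts does not help Nature to prevent learning.

\section{When on the Real Line}

We now take $\X=\mathbb{R}$ and use the characterisations to separate the types of Nature. Give the windows $W_1,W_2,\ldots$ the \emph{levels}:
\[
1,\quad1,2,\quad1,2,3,\quad1,2,3,4,\quad\ldots
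\]
Each level recurs infinitely often, with gaps that tend to infinity, and the level of $W_k$ is at most $\min\{k,\sqrt{2k}\}$. In the following processes the first two contexts are $0$ unless stated otherwise. A window $W_k$ of level $p$ is filled with new points, drawn independently and uniformly from $[p,p+1)$.
\begin{itemize}
\item The \emph{burst process} draws $2^{k-p}$ points and shows each of them $2^p$ times in a row.
\item The \emph{cyclic process} draws $2^{k-p}$ points and shows the whole list $2^p$ times, always in the same order.
\item The \emph{long-burst process} draws $2^{k-\lfloor\sqrt k\rfloor}$ points and shows each of them $2^{\lfloor\sqrt k\rfloor}$ times in a row.
\item The \emph{mixed process} has $x_1$ uniform on $[0,1)$. A trial $t\geq3$ is \emph{slow} if the $t$-th binary digit of $x_1$ is $1$, and \emph{fast} otherwise. The context $x_t$ is the $t$-th term of a cyclic process if $t$ is slow, and of a long-burst process if $t$ is fast. These two processes and $x_1$ are independent.
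\item The \emph{erased process} is the mixed process with the context of every fast trial replaced by $0$.
\end{itemize}

\begin{theorem}\label{line}
For every $K\geq2$:
\begin{enumerate}
\item The burst process is learnable against prescient Natures but not against adaptive Natures.
\item The mixed process is learnable against memoryless Natures but not against oblivious Natures.
\item The erased process is not learnable against memoryless Natures.
\end{enumerate}
\end{theorem}

Writing $\mathcal{C}$ for the class of learnable processes on $\mathbb{R}$, we therefore have:
\[
\mathcal{C}_{\mathrm{unrestricted}}=\mathcal{C}_{\mathrm{adaptive}}\subsetneq\mathcal{C}_{\mathrm{prescient}}=\mathcal{C}_{\mathrm{oblivious}}\subsetneq\mathcal{C}_{\mathrm{memoryless}}
\]

Parts 2 and 3 show that, against a memoryless Nature, erasing contexts can destroy learnability. This rules out a characterisation like those above. To see why, suppose that whether $t\in\F$ is decided by $t$ and the set of trials on which $x_t$ appears, as it is for the recency and the count. Almost surely, erasure does not change this information on any trial whose context remains non-zero. So if $\F$ is tame for the mixed process then it is tame for the erased process. Hence no condition that asks for such sets to be tame can describe $\mathcal{C}_{\mathrm{memoryless}}$.

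\section{Proof of Theorems \ref{main} and \ref{adapt}}

We prove both theorems together, in the order (c)$\Rightarrow$(d)$\Rightarrow$(b)$\Rightarrow$(a)$\Rightarrow$(c). The implication (b)$\Rightarrow$(a) is immediate. Given a schedule, $\F$ denotes the set in (c), and we call its trials \emph{fresh}. Summing over windows shows that, for any set $\mathcal{S}$ of trials:
\begin{equation}\label{win}
\tfrac12\limsup_k2^{-k}|\mathcal{S}\cap W_k|\;\leq\;\dens\mathcal{S}\;\leq\;2\limsup_k2^{-k}|\mathcal{S}\cap W_k|
\end{equation}

\begin{lemma}\label{tamemargin}
If $\F$ is tame then it has light margins.
\end{lemma}

\begin{proof}
Define the probability measure $\nu(A):=\sum_t2^{-t}\,\Prob[x_t\in A]$. We claim that $\mu_\F(A)\to0$ as $\nu(A)\to0$. Otherwise there are $\epsilon>0$ and sets $A_i$ with $\nu(A_i)\leq2^{-i}$ and $\mu_\F(A_i)\geq\epsilon$. The set $A_\infty:=\bigcap_i\bigcup_{j\geq i}A_j$ is $\nu$-null, so it is almost surely never visited. The sets $\bigcup_{j\geq i}A_j\setminus A_\infty$ then decrease to the empty set and have $\mu_\F$ at least $\epsilon$, contradicting tameness.

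It remains to find, for a policy $y$ and $\eta>0$, a margin with $\nu(\M)<3\eta$. Finite Borel measures on metric spaces are regular, so there are closed sets $Q_a\subseteq y^{-1}(a)$ whose union has measure more than $1-\eta$. Keep only those points of $Q_a$ whose distance from every other $Q_b$ exceeds $\gamma$. The sets are closed and disjoint, so for small $\gamma$ this loses measure less than $\eta$. By separability we can partition what is left into countably many sets of diameter at most $\gamma$. Keep finitely many of them, losing measure less than $\eta$, and let $\M$ be the complement of their union.
\end{proof}

\begin{definition}
For a rule $e$ and a policy $y$ let $\err(e,y):=\dens\{t\in\F\mid e(x_t)\neq y(x_t)\}$.
\end{definition}

\begin{lemma}\label{rules}
If $\F$ has light margins then, for every policy $y$, we have $\inf_e\err(e,y)=0$ almost surely.
\end{lemma}

\begin{proof}
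Let $\M$ be a margin for $y$, so that its complement is a finite union of pieces of diameter at most $\gamma$. Let $e$ consist of the first visit $s$ to each piece that is ever visited, labelled by $y(x_s)$. If $x_t\notin\M$ then the nearest member of $e$ is within distance $\gamma$ and is outside $\M$, so $e(x_t)=y(x_t)$. Hence $\E[\inf_e\err(e,y)]\leq\mu_\F(\M)$, which can be made arbitrarily small.
\end{proof}

The next three lemmas analyse \alg\ against a prescient Nature, with $\F=\{t\mid r_t\leq m(t)\}$. We condition on $(\bx,\Xi)$, so that the contexts, blocks and losses are fixed.

\begin{lemma}\label{starts}
The trials that start a block and are not fresh have density zero.
\end{lemma}

\begin{proof}
At most $2^k/n$ blocks of $W_k$ follow a full block with the same context and period. Any other block starts at a trial $t$ whose context has not yet appeared in the period. If $t$ is not fresh then $r_t>m(t)\geq n^2$, so $t-t^-<2^{k+1}/n^2=2P/n$. Hence $t$ is among the first $2P/n$ trials of its period. In total $W_k$ has at most $3\cdot2^k/n$ of the trials in question, and we apply \eqref{win}.
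\end{proof}

\begin{definition}
For the $i$-th period of $W_k$ let $\Lambda_i$ be the loss of \alg\ in that period. Let $L_i(\sigma)\in[0,P]$ be the expected loss in that period if every block were to use strategy $\sigma$.
\end{definition}

\begin{lemma}\label{hedge}
Almost surely, for all large $k$, all $I\in[n]$ and all $\sigma\in\Sigma$ we have:
\[
\sum_{i\in[I]}\Lambda_i\leq\sum_{i\in[I]}L_i(\sigma)+P\big(4+\sqrt n(2\ln n+1)\big)
\]
\end{lemma}

\begin{proof}
Let $q_i$, $\pi_i$ and $\hat L_i$ be the values of $q$, $\pi$ and $\hat L$ at the end of period $i$. Given the play before this period, its blocks are played independently. The mean of $\hat L_i(\sigma)$ is $L_i(\sigma)$ and the mean of $\Lambda_i$ is $\pi_i\cdot L_i$. Blocks have at most $n$ trials and $\pi_i(\sigma)\geq n^{-3}$, so each of these variables has variance at most $n^4P$. By Chebyshev's inequality, with probability at least $1-2n^{10}2^{-k}$ all of them, in all periods of $W_k$, are within $P/n$ of their means. Since $n\leq k+1$, the Borel--Cantelli lemma shows that this holds for all large $k$.

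In that case $\tilde L_i:=\min\{P,\hat L_i\}$ is also within $P/n$ of $L_i$, and $\Lambda_i\leq q_i\cdot\tilde L_i+3P/n$. The vectors $q_i$ are exponential weights, with learning rate $\eta=n^{-1/2}$, for the losses $\tilde L_i/P\in[0,1]$. After $I$ rounds their regret is at most $\ln|\Sigma|/\eta+\eta I/8$ \cite[Theorem 2.2]{CL}. Multiplying by $P$, and adding errors of at most $4P/n$ for each period, gives the result.
\end{proof}

\begin{lemma}\label{upper1}
If $\{t\mid r_t\leq m(t)\}$ has light margins then \alg\ is consistent against every prescient Nature.
\end{lemma}

\begin{proof}
Fix a policy $y$, a rule $e$ and $j\in\mathbb{N}$. The pair $(e,j)$ is a strategy in all late windows. Take a block of $b$ trials with context $x$. With respect to the action $y(x)$, the first $j$ trials of this strategy have regret at most $j$, and have no regret if $e(x)=y(x)$. Later trials exist only if $b>j$, and their expected regret is at most $\kappa\sqrt b\leq\kappa b/\sqrt j$.

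The error term in Lemma \ref{hedge} is $o(2^k)$, as is the length of an unfinished period. Summing over blocks and windows, and using Lemma \ref{starts}, we have almost surely:
\[
\limsup_T R_T(y)/T\leq j\err(e,y)+\kappa/\sqrt j
\]
Take the infimum over $e$ using Lemma \ref{rules}, and then let $j\to\infty$.
\end{proof}

\begin{lemma}\label{upper2}
If $\{t\mid c_t\leq m(t)\}$ has light margins then $\bx$ is learnable against unrestricted Natures.
\end{lemma}

\begin{proof}
We use the periods and rules of Section \ref{algsec}. The context of a non-fresh trial of $W_k$ has appeared more than $n^2$ times, so there are at most $M:=\lfloor2P/n\rfloor$ such contexts. Number them in the order of their first non-fresh trials in the window. An \emph{expert} consists of a rule, which it follows on fresh trials, and a table in $[K]^M$, which it follows on the others. The number $N$ of experts has $\ln N\leq\ln n+M\ln K=o(P)$.

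In each period run a new copy of \textsc{Exp4.P} \cite{BLLRS} on these experts, with confidence parameter $\delta=4^{-k}$. With probability at least $1-\delta$ its regret with respect to the best expert is $\mathcal{O}(\sqrt{KP\ln(2N/\delta)})$, even if the losses depend on its earlier actions. This bound is $o(P)$, and by the Borel--Cantelli lemma it almost surely holds in all late periods. In each window some table agrees with $y$ on all non-fresh trials. Hence $\limsup_TR_T(y)/T\leq\err(e,y)$ for every rule $e$, and we apply Lemma \ref{rules}.
\end{proof}

It remains to prove (a)$\Rightarrow$(c). We first turn a failure of tameness into a partition on which Nature can hide information.

\begin{definition}
Given a countable partition of $\X$ into \emph{cells}, a trial $t$ is a \emph{pioneer} if $x_t$ is equal to the earliest context that lies in the cell of $x_t$. In particular, all pioneers in a cell have the same context.
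\end{definition}

\begin{lemma}\label{partition}
If $\F$ is not tame then there is a countable partition for which, with positive probability, the fresh pioneers have positive density.
\end{lemma}

\begin{proof}
Take sets $A_i$ that decrease to the empty set and have $\inf_i\mu_\F(A_i)>0$. By bounded convergence there are $\epsilon>0$ and an event $\Ev$ of positive probability on which $\dens\{t\in\F\mid x_t\in A_i\}>\epsilon$ for all $i$. Let $i_1:=1$. Given $i_j$, choose $T_j$, then $i_{j+1}>i_j$, and then $\gamma_j>0$, so that each of the following has probability at most $2^{-j}$:
\begin{itemize}
\item $\Ev$ holds but no $T\in[j,T_j]$ has $|\{t\in\F\cap[T]\mid x_t\in A_{i_j}\}|>\epsilon T$.
\item Some $t\leq T_j$ has $x_t\in A_{i_{j+1}}$.
\item Some $s,t\leq T_j$ have $0<\Delta(x_s,x_t)\leq\gamma_j$.
\end{itemize}
Partition each set $A_{i_j}\setminus A_{i_{j+1}}$ into countably many cells of diameter at most $\gamma_j$, and add the cell $\X\setminus A_1$. Almost surely none of the three events occurs for large $j$. For such $j$, every $t\leq T_j$ with $x_t\in A_{i_j}$ is a pioneer. So, almost surely on $\Ev$, the fresh pioneers have density at least $\epsilon$.
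\end{proof}

For the rest of this section fix one of the types oblivious, adaptive or memoryless, and fix a Learner that is consistent against every Nature of that type. The memoryless type is included for use in Section \ref{linesec}. Freshness is defined by the count in the adaptive case and by the recency otherwise.

\begin{definition}
A Nature of our type is \emph{simple} if $\ell_{t,1}=1/4$ and all other actions have a common loss $z_t\in\{0,1/4,1\}$. Here $z_t$ must be given by a deterministic function $g_t$ of the contexts that the type can see and, in the adaptive case, of the earlier actions. A trial is \emph{idle} if $z_t=1/4$. Let $S_T$ be the regret, up to trial $T$, with respect to the constant policy $1$.
\end{definition}

\begin{lemma}\label{lock}
For all $\tau\in\mathbb{N}$ and $\delta>0$ there are $\tau'\geq\tau$ and functions $(g_t)_{\tau<t\leq\tau'}$, called a \emph{lock}, such that against every simple Nature that uses these functions:
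\[
\Prob[\exists\,T>\tau':S_T>\delta T]\leq\delta
\]
\end{lemma}

\begin{proof}
Suppose not. We construct $\tau=t_0<t_1<\cdots$ and functions $(g_t)_{t>\tau}$. Assume that the functions on $(\tau,t_i]$ have been chosen. They do not form a lock, so there are a simple Nature that uses them, and some $t_{i+1}>t_i$, for which the event
\[
\Ev_i:=\{\exists\,T\in(t_i,t_{i+1}]:S_T>\delta T\}
\]
has probability more than $\delta$. Adopt the functions of this Nature on $(t_i,t_{i+1}]$.

For some $v_i\in\{0,1/4,1\}^\tau$, the probability that $\Ev_i$ holds and $(z_1,\ldots,z_\tau)=v_i$ is more than $\delta3^{-\tau}$. On this event the play is unchanged if Nature's first $\tau$ functions are replaced by the constants $v_i$. Some vector $v$ is equal to $v_i$ for infinitely many $i$. Against the simple Nature that plays $v$ and then $(g_t)_{t>\tau}$, infinitely many of the events $\Ev_i$ have probability more than $\delta3^{-\tau}$. So with positive probability infinitely many of them occur, which contradicts consistency.
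\end{proof}

\begin{definition}\label{phases}
For $n\geq1$ let:
\[
N_n:=n2^{n+1}\qquad;\qquad\delta_n:=\frac{2^{-n}}{n^2N_n2^{nN_n}}
\]
Let $\tau_0:=1$. Given $\tau_{n-1}$, apply Lemma \ref{lock} to $(\tau_{n-1},\delta_n)$ to obtain the \emph{$n$-th lock}, which occupies $(\tau_{n-1},\tau_n']$. Let $\tau_n$ be any power of two with $\tau_n\geq\tau_n'/\delta_n$. \emph{Phase $n$} is the interval $(\tau_n,\tau_{n+1}]$, which is a union of windows. Define the schedule $m$ to be $n$ on phase $n$ for $n\geq1$, and to be $1$ on $[\tau_1]$.
\end{definition}

We will show that this schedule satisfies (c). The $n$-th lock lies in phase $n-1$, so Nature can attack in every second phase.

\begin{definition}
For each window $W_k$ in a phase $n\geq1$ let $C_k\in\{0,1\}$ be a coin with mean $2^{-n-1}$. The coins are independent of each other and of everything else. A \emph{plan} consists of a parity, a countable partition of $\X$, a set $\Hs$ of trials, a collection of \emph{watched} windows and an event $\Ev$. The phases $n\geq1$ of the given parity are called \emph{attack phases}, and must contain $\Hs$ and the watched windows. We also require that:
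\begin{enumerate}[(i)]
\item Whether $t\in\Hs$ is a function of the coins and of $x_1,\ldots,x_t$. In the memoryless case it is a function of the coins and of $x_t$.
\item $\Ev$ and the watched windows are determined by $\bx$, and at most $N_n$ windows of phase $n$ are watched.
\item On $\Ev$, every trial of $\Hs$ is a fresh pioneer, and every window $W_k$ that meets $\Hs$ is watched or has $C_k=1$.
\end{enumerate}
\end{definition}

\begin{definition}
Given a plan, attach an independent fair \emph{bit} to each cell. Let $y$ be the policy that selects action $2$ on cells with bit $0$, and action $1$ elsewhere. A cell is \emph{opened} by the first trial $t\in\Hs$ that has its context in the cell and has $a_t\neq1$. The \emph{attack} is the following Nature.
\begin{itemize}
\item For each attack phase $n$ it uses the $n$-th lock.
\item For $t\in\Hs$ it sets $z_t$ to the bit of the cell of $x_t$. In the adaptive case, however, $t$ is idle if this cell was opened before $t$.
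\item All other trials are idle.
\end{itemize}
\end{definition}

For each value of the bits and coins, the attack is a simple Nature of our type and $y$ is a fixed policy. So, by Fubini's theorem, almost surely:
\begin{equation}\label{cons}
\limsup_TR_T(y)/T\leq0
\end{equation}
In the next three lemmas we fix an attack phase $n$, write $\delta:=\delta_n$, and work on the event $\Ev$.

\begin{definition}
The \emph{slices} of a window $W_k$ in phase $n$ are the $n$ intervals $(2^k+(i-1)2^k/n,\;2^k+i2^k/n]$ for $i\in[n]$.
\end{definition}

\begin{lemma}\label{slices}
Each cell has at most $n$ trials of $\Hs$ in any window of phase $n$. Except in the adaptive case, it has at most one in any slice.
\end{lemma}

\begin{proof}
The trials of $\Hs$ in a cell are pioneers, so they share a context. In the adaptive case their counts are distinct and at most $n$. In the other cases, if $s<t$ are two of them in one slice of $W_k$ then $t-s<2^k/n$. This gives $r_t>n$, although $t$ is fresh.
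\end{proof}

\begin{definition}
Let $\zeta$ be the first $T>\tau_n$ with $S_T>\delta T$, or $\infty$ if there is none. Let $D_T$ be the number of cells opened by the end of trial $T$. Let $U_T$ be the number of trials in $\Hs\cap(\tau_n,T]$ whose cell was opened on an earlier trial, except that $U_T:=0$ in the adaptive case. Let $d(T)$ and $u(T)$ be the expectations of $D_{\min(T,\zeta)}$ and $U_{\min(T,\zeta)}$, conditional on $\bx$ and the coins.
\end{definition}

\begin{lemma}\label{budget}
For all $T\in[\tau_n,\tau_{n+1}]$ we have $d(T)\leq u(T)+13\delta T$.
\end{lemma}

\begin{proof}
The trials in $(\tau_n',\tau_n]$ are idle and are not in $\Hs$. So $1$, $|S_{\tau_n}|$ and $D_{\tau_n}$ are all at most $\tau'_n\leq\delta T$. Since $S$ moves by at most $1$ on each trial, we have:
\[
S_{\min(T,\zeta)}-S_{\tau_n}\leq(\delta T+1)+\delta T\leq3\delta T
\]
Take a trial $t$ of phase $n$. Condition on $\bx$, the coins, Learner's seed and the losses observed before $t$. These determine whether $t\leq\zeta$ and whether $t$ opens a cell. The observed losses involve only the bits of opened cells, so the other bits are still fair. Hence a trial that opens a cell increases $S$ by $1/4$ in expectation. A trial counted by $U$ decreases $S$ by at most $1/4$, and all other trials leave $S$ unchanged. Therefore $(d(T)-\delta T)/4-u(T)/4\leq3\delta T$.
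\end{proof}

\begin{lemma}\label{growth}
For every window $W_k$ in phase $n$ we have $\E[D_{\min(2^{k+1},\zeta)}\mid\bx]\leq156\,\delta\,2^{nN_n}2^k$.
\end{lemma}

\begin{proof}
In the adaptive case this is immediate from Lemma \ref{budget}, so assume otherwise. Write a slice of $W_k$ as $(s,t]$ with $s$ and $t$ integers. By Lemma \ref{slices}, the trials of this slice that are counted by $U$ lie in distinct cells, all opened by the end of trial $s$. Using Lemma \ref{budget} we get:
\[
u(t)\leq u(s)+d(s)\leq2u(s)+26\delta2^k
\]
So each slice at most doubles $u+26\delta2^k$. Also, $u$ is constant across a window that does not meet $\Hs$. Let $I_k$ be $1$ if $W_k$ meets $\Hs$ and $0$ otherwise. Then:
\[
u(2^{k+1})+26\delta2^k\leq2^{nI_k}\big(u(2^k)+26\delta2^k\big)
\]
We unroll this from $u(\tau_n)=0$, with $j$ ranging over the indices of windows in phase $n$. By Lemma \ref{budget} and conditions (ii) and (iii):
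\[
d(2^{k+1})\leq26\delta\sum_{j\leq k}2^j\prod_{i=j}^k2^{nI_i}\leq26\delta\,2^{nN_n}\sum_{j\leq k}2^j\prod_{i=j}^k2^{nC_i}
\]
The coins are independent of $\bx$ and have $\E[2^{nC_i}]\leq3/2$. The result follows since $\sum_{j\leq k}2^j(3/2)^{k-j+1}\leq6\cdot2^k$.
\end{proof}

\begin{lemma}\label{noplan}
For every plan and every $\epsilon>0$, almost surely on $\Ev$ only finitely many watched windows have $|\Hs\cap W_k|\geq\epsilon2^k$.
\end{lemma}

\begin{proof}
For an attack phase $n$ we bound the probabilities of three events, each intersected with $\Ev$.
\begin{itemize}
\item $\zeta<\infty$. By Lemma \ref{lock} this has probability at most $\delta_n\leq2^{-n}$.
\item Some watched window $W_k$ of the phase has $D_{\min(2^{k+1},\zeta)}>2^k/n^2$. Condition on $\bx$, which determines the watched windows. By Lemma \ref{growth} and Markov's inequality the probability is at most $156\,\delta_nn^2N_n2^{nN_n}=156\cdot2^{-n}$.
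\item Some watched window $W_k$ of the phase has $h:=|\Hs\cap W_k|\geq\epsilon2^k$, but fewer than $h/4$ of these trials are in cells with bit $0$. Condition on $\bx$ and the coins. The number in such cells has mean $h/2$ and, by Lemma \ref{slices}, variance at most $nh/4$. Since $2^k\geq1/\delta_n$, Chebyshev's inequality bounds the probability by $4nN_n\delta_n/\epsilon\leq4\cdot2^{-n}/\epsilon$.
\end{itemize}
So, almost surely on $\Ev$, none of these occurs in any late attack phase $n$. Suppose such a phase has a watched window with $|\Hs\cap W_k|\geq\epsilon2^k$, and let $T:=2^{k+1}$.

The trials in $[\tau'_n]$ contribute at least $-\delta_n2^k$ to $R_T(y)$. On every trial in $(\tau_n',T]$ the policy $y$ selects a best action, so the contribution is non-negative. Now take a trial of $\Hs\cap W_k$ whose cell has bit $0$ and is still unopened after trial $T$. On it Learner has loss $1/4$ and $y$ has loss $0$. By Lemma \ref{slices} at most $nD_T\leq2^k/n$ trials of $\Hs\cap W_k$ are in opened cells. Hence:
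\[
R_T(y)\geq\Big(\frac{\epsilon}{16}-\frac1{4n}-\delta_n\Big)2^k
\]
For large $n$ this is at least $\epsilon T/64$, which by \eqref{cons} can happen only finitely often.
\end{proof}

\begin{lemma}\label{lower}
In the oblivious and adaptive cases, the schedule of Definition \ref{phases} makes $\F$ tame.
\end{lemma}

\begin{proof}
Suppose not. Take the partition of Lemma \ref{partition} and let $\G$ be the set of fresh pioneers. By \eqref{win} there are $\epsilon>0$ and a parity such that, with positive probability, infinitely many phases of this parity contain a window with $|\G\cap W_k|\geq2\epsilon2^k$.

We define a plan with this parity, in which $\Ev$ is the sure event. Call $W_k$ \emph{busy} if $|\G\cap W_k|\geq\epsilon2^k$. In attack phase $n$ we watch the first $N_n$ busy windows, or all of them if there are fewer. A trial $t\in\G\cap W_k$ of this phase is put into $\Hs$ if either:
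\begin{itemize}
\item $C_k=1$, or
\item $|\G\cap(2^k,t]|\geq\epsilon2^k$ and fewer than $N_n$ earlier windows of the phase are busy.
\end{itemize}
Membership of $t$ in $\G$ depends only on $x_1,\ldots,x_t$, so (i) holds. Conditions (ii) and (iii) hold by construction.

The probability that phase $n$ has $N_n$ watched windows, all with coin $0$, is at most $(1-2^{-n-1})^{N_n}\leq\exp(-n)$. So almost surely this happens in no late phase. Take a late attack phase that contains a window with $|\G\cap W_k|\geq2\epsilon2^k$. If this window is watched then the second clause puts at least $\epsilon2^k$ of its trials into $\Hs$. If it is not then the phase has $N_n$ watched windows. One of them, say $W_j$, has $C_j=1$, and the first clause puts at least $\epsilon2^j$ of its trials into $\Hs$. With positive probability there are infinitely many such phases, which contradicts Lemma \ref{noplan}.
\end{proof}

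Lemma \ref{tamemargin} gives (c)$\Rightarrow$(d) with the same schedule, lemmas \ref{upper1} and \ref{upper2} give (d)$\Rightarrow$(b), and Lemma \ref{lower} gives (a)$\Rightarrow$(c). This proves both theorems. \hfill$\blacksquare$

\section{Proof of Theorem \ref{line}}\label{linesec}

Almost surely all the points drawn are distinct, and the fraction of slow trials in $W_k$ tends to $1/2$. Let $\lambda_p(A)$ be the Lebesgue measure of $A\cap[p,p+1)$.

We will use Hoeffding's inequality in the following form. Take disjoint groups of at most $2^{\sqrt{2k}}$ trials of $W_k$. Attach to them independent random variables, each bounded in absolute value by the size of its group. Then their sum $Z$ satisfies:
\begin{equation}\label{hoef}
\Prob\big[|Z-\E[Z]|>2^{3k/4}\big]\leq2\exp\big(-2^{k/2-\sqrt{2k}-1}\big)
\end{equation}
The right-hand side is summable in $k$, even after a union bound over the at most $4^k$ subintervals of $W_k$.

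\begin{lemma}\label{ex1}
The burst process is learnable against prescient Natures but not against adaptive Natures.
\end{lemma}

\begin{proof}
Every repeat has $r_t=t$. So with $m(t):=\sqrt t$ the set $\F=\{t\mid r_t\leq m(t)\}$ consists of the first appearances. In a window $W_k$ of level $p$, the number of these that lie in $A$ has mean $2^{k-p}\lambda_p(A)$. By \eqref{hoef} and \eqref{win} we have $\mu_\F(A)\leq2\sum_p2^{-p}\lambda_p(A)$. The right-hand side is a finite measure, so $\F$ is tame and Theorem \ref{main} applies.

Now take any schedule $m$ and let $\F=\{t\mid c_t\leq m(t)\}$. Trials in windows of level $p$ have $c_t\leq2^p$, so all late windows of this level lie in $\F$. Hence $\mu_\F([p,\infty))\geq1/2$ for every $p$. These sets decrease to the empty set, so $\F$ is not tame and Theorem \ref{adapt} applies.
\end{proof}

\begin{lemma}\label{ex2}
The mixed process is not learnable against oblivious Natures.
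\end{lemma}

\begin{proof}
A slow trial in a window $W_k$ of level $p$ has $t-t^-\geq2^{k-p}$, and so $r_t\leq2^{p+1}$. For any schedule, the set $\F=\{t\mid r_t\leq m(t)\}$ therefore has $\mu_\F([p,\infty))\geq1/4$ for every $p$. We apply Theorem \ref{main}.
\end{proof}

We next construct a Learner for the mixed process. A memoryless Nature cannot tell slow trials from fast ones, and this lets Learner pay for exploring the former with its profits on the latter.

For each $p$ consider the process that equals $x_t$ on the slow trials in windows of level $p$, and equals $0$ elsewhere. By \eqref{hoef} and \eqref{win} it has $\mu_{\mathbb{N}}(A)\leq2\lambda_p(A)$ whenever $0\notin A$, so all of its sets of trials are tame. Let $\mathcal{A}_p$ be a Learner for this process that is consistent against unrestricted Natures, as given by Theorem \ref{adapt}.

\begin{definition}\label{mixlearner}
Learner reads from $x_1$ which trials are slow. In a window $W_k$ of level $p$ let $\rho_k:=\kappa2^{k-p/2}$. Let $\Gamma_t$ be Learner's loss on the slow trials of $(2^k,t]$ minus its loss on the fast trials of $(2^k,t]$. Let $\theta$ be the first $t\in W_k$ with $\Gamma_t\geq\rho_k$, or $\infty$ if there is none.
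\begin{itemize}
\item On fast trials Learner uses a new copy of \expt\ for each context.
\item On slow trials $t\leq\theta$ it follows $\mathcal{A}_p$.
\item On slow trials $t>\theta$ it uses a new copy of \expt\ for each context.
\end{itemize}
Each $\mathcal{A}_p$ is given the zero loss vector on the trials on which it is not followed. All subroutines have independent seeds.
\end{definition}

Fix a memoryless Nature and a policy $y$. Below, all regrets are with respect to $y$, and each $o(2^k)$ holds almost surely and uniformly over the trials of $W_k$.

\begin{lemma}\label{blind}
For $T\in W_k$, the losses of $y$ on the slow trials and on the fast trials of $(2^k,T]$ differ by $o(2^k)$.
\end{lemma}

\begin{proof}
For $t\geq3$ let $V_t$ be $\ell_{t,y(x_t)}$ if $t$ is slow and $-\ell_{t,y(x_t)}$ if $t$ is fast. The $t$-th terms of the cyclic and long-burst processes have the same law, and $\bl_t=f_t(x_t,\xi_t)$. Hence $\E[V_t]=0$. Also, $V_s$ and $V_t$ are independent unless $s$ and $t$ share a point in one of these two processes. So $\sum_{t=3}^TV_t$ has variance at most $T^{1+o(1)}$. By Chebyshev's inequality and the Borel--Cantelli lemma this sum is almost surely $o(T)$ along the square numbers. Since $|V_t|\leq1$ it is $o(T)$ along all $T$, which gives the result.
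\end{proof}

\begin{lemma}\label{parts}
For $T\in W_k$ we have:
\begin{enumerate}[(i)]
\item The regret on the fast trials of any subinterval of $W_k$ is at most $o(2^k)$.
\item If $T>\theta$ then the regret on the slow trials of $(\theta,T]$ is at most $\rho_k+o(2^k)$.
\item As $k\to\infty$ along the windows of any fixed level, the regret on the slow trials of $(2^k,\min(T,\theta)]$ is at most $o(2^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii) we condition on the contexts and loss vectors. Let $b:=2^{\lfloor\sqrt k\rfloor}$. A subinterval contains at most $2^k/b$ whole bursts of the long-burst process, and meets at most two others. The regrets on the bursts are independent, with means at most $\kappa\sqrt b$. So (i) follows from \eqref{hoef}.

For (ii) we also condition on the play up to trial $\theta$. There are at most $2^{k-p}$ slow contexts, each with at most $2^p$ trials. Their regrets up to $T$ are independent, with means at most $\kappa2^{p/2}$, and we again use \eqref{hoef}.

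For (iii), note that $\mathcal{A}_p$ faces an unrestricted Nature, in which $\Xi$ consists of all the randomness other than its own seed. So its regret up to any trial of $W_k$ is at most $o(2^k)$. The earlier windows of level $p$ have total length $o(2^k)$, so removing their contribution preserves this bound.
\end{proof}

\begin{lemma}\label{ex3}
The Learner of Definition \ref{mixlearner} has $\limsup_TR_T(y)/T\leq0$ almost surely.
\end{lemma}

\begin{proof}
Take $T\in W_k$ and let $Q$ be the regret on $(2^k,T]$. Let $Q_{\mathrm s}$ and $Q_{\mathrm f}$ be the regrets on the slow and fast trials of $(2^k,\min(T,\theta)]$. By lemmas \ref{blind} and \ref{parts}:
\[
Q_{\mathrm s}-Q_{\mathrm f}=\Gamma_{\min(T,\theta)}+o(2^k)\qquad;\qquad Q_{\mathrm f}\leq o(2^k)
\]
If $T\leq\theta$ then $Q\leq Q_{\mathrm s}+o(2^k)$. If $T>\theta$ then $\Gamma_\theta\geq\rho_k$, so by Lemma \ref{parts}:
\[
Q\leq Q_{\mathrm s}+Q_{\mathrm f}+\rho_k+o(2^k)\leq2Q_{\mathrm s}+o(2^k)
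\]
In both cases $Q\leq2\max\{Q_{\mathrm s},0\}+o(2^k)$.

Since $\Gamma_{\min(T,\theta)}\leq\rho_k+1$ we always have $Q_{\mathrm s}\leq\rho_k+o(2^k)$. Fix $p^*$. We use this bound in windows of level above $p^*$, and Lemma \ref{parts}(iii) for the finitely many other levels. This gives $Q\leq(2\kappa2^{-p^*/2}+o(1))2^k$ in all windows. Summing over windows, $\limsup_TR_T(y)/T\leq4\kappa2^{-p^*/2}$, and we let $p^*\to\infty$.
\end{proof}

\begin{lemma}\label{ex4}
The erased process is not learnable against memoryless Natures.
\end{lemma}

\begin{proof}
Suppose it is, and carry out Definition \ref{phases} for the memoryless type. Whenever $n=2^{p+1}$ with $p\geq1$, choose $\tau_n=2^{k(p)}$ such that $W_{k(p)}$ has level $p$. This is then the first window of phase $n$.

We define a plan with even parity. Watch the windows $W_{k(p)}$, and let $\Hs$ consist of their trials with $x_t\neq0$. Cut $[p,p+1)$ into equal cells, so short that with probability at least $1-4^{-p}$ no two distinct contexts up to the end of $W_{k(p)}$ share one of them. The rest of $\mathbb{R}$ is one more cell. Let $\Ev$ be the event that every trial of $\Hs$ is a fresh pioneer. Conditions (i) to (iii) of a plan hold.

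As in Lemma \ref{ex2}, the trials of $\Hs\cap W_{k(p)}$ almost surely have $r_t\leq2^{p+1}=m(t)$. Hence $\Prob[\Ev]\geq1-\sum_p4^{-p}=2/3$. But almost surely $|\Hs\cap W_{k(p)}|\geq2^{k(p)}/3$ for all large $p$, which contradicts Lemma \ref{noplan}.
\end{proof}

Part 1 of the theorem is Lemma \ref{ex1}, part 2 follows from lemmas \ref{ex2} and \ref{ex3}, and part 3 is Lemma \ref{ex4}. \hfill$\blacksquare$

\end{document}
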